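# THE SEQUENTIAL ORDERING PROBLEM WITH RANDOMLY PLACED TASKS (METRIC COSTS AND ARBITRARY PRECEDENCE CONSTRAINTS)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential ordering problem (SOP) asks for a cheapest Hamiltonian path that respects a partial order. It is hard to approximate even under the triangle inequality. We let the partial order and the (possibly asymmetric) metric both be arbitrary, but match the $n$ tasks to the $n$ points of the metric uniformly at random. A randomized polynomial time algorithm then finds, with probability $1-o(1)$, a path of cost $O(\log^8 n)(\lambda^*+c_{\max})$, where $\lambda^*$ is the optimum and $c_{\max}$ the largest arc cost. For symmetric costs, and for closed tours, this is a polylogarithmic approximation ratio. For independent uniform points in $[0,1]^d$, with $d\ge2$ fixed, a concave program over the chains determines the expected optimum of every partial order up to a factor $O((\log n)^{(d-1)/(2d)})$. For this program the exponent cannot be lowered. On some of these random instances the standard linear programming bounds are too small by a power of $n$.

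**Key words.** sequential ordering problem, traveling salesman problem, precedence constraints, probabilistic analysis, approximation algorithm

**AMS subject classifications.** 90C27, 68W25, 60D05, 06A07

## 1. Introduction and problem definition

A set $V$ of $n\ge2$ tasks is to be processed on one machine. Changing from task $u$ to task $v$ costs $c_{uv}\ge0$. An acyclic, transitively closed digraph $P=(V,R)$ requires $u$ to be done before $v$ whenever $(u,v)\in R$, and we then write $u\prec v$. A Hamiltonian path is *feasible* if it meets these requirements. The *sequential ordering problem* (SOP) is to find a feasible path of minimum cost $\lambda^*$.

Ascheuer, Escudero, Grötschel, and Stoer [2] developed linear programming bounds for the SOP in order to judge a heuristic. A gap between a heuristic value and a bound can be the fault of either, and they suspected the bound then in use. They also contrasted their industrial data with random traveling salesman instances.

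Without precedences, random instances are well understood. The assignment bound is asymptotically exact for independent uniform arc costs [15]. A shortest tour through $n$ uniform points of $[0,1]^d$ has length of order $n^{1-1/d}$ [3], and no point set needs more [8]. We ask the corresponding questions for an *arbitrary* precedence digraph. How large is the optimum, can a heuristic come close to it, and do the bounds show this?

In the worst case the triangle inequality helps little. Charikar, Motwani, Raghavan, and Silverstein [7] exclude constant ratios unless P = NP, and polylogarithmic ratios unless NP has quasi-polynomial algorithms, even for points on a line. See the account in [6] and the related results in [5]. Good algorithms are known for special orders, such as orders of bounded width [4] and, for symmetric metrics, one chain together with unrelated tasks [1], [6].

The closest probabilistic results also concern special orders. Stein [18] studies pickup and delivery pairs at random points of the plane. Jiang and Li [12] study common supersequences of random strings, a problem on disjoint chains with unit costs. We know of no earlier result of this kind for all partial orders.

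The results are stated in § 2. General costs are treated in §§ 3 and 4, and Euclidean costs in §§ 5 and 6. Section 7 contains the extremal instances and the comparison with the bounds of [2].

## 2. Random models

A *chain* is a set of pairwise comparable tasks. The *height* of a set of tasks is the size of its largest chain. The *width* $w$ of $P$ is the largest number of pairwise incomparable tasks. We put $\ell=\lceil\log_2n\rceil+1$. The letter $C$ denotes positive constants that may change from line to line. They are absolute in the first model and depend only on $d$ in the second.

In the first model we are given a set $M$ of $n$ *sites* with costs $c(x,y)\ge0$, $c(x,x)=0$, that satisfy the triangle inequality. Symmetry is not assumed. Let $c_{\max}$ be the largest cost. A bijection $X:V\to M$ defines the instance $c_{uv}=c(X_u,X_v)$.

**THEOREM 2.1.** *There is a randomized polynomial time algorithm with the following property. For every $P$ and every such $(M,c)$, if $X$ is a uniformly random bijection, then with probability $1-O(1/\log n)$ the algorithm returns a feasible path of cost at most $C\ell^8(\lambda^*+c_{\max})$.*

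For symmetric costs $c_{\max}\le\lambda^*$. If the machine must return to its first task, the optimum is at least $\max\{\lambda^*,c_{\max}\}$. In both cases we obtain the ratio $O(\log^8n)$. The theorem also covers sites drawn independently from any unknown distribution, by conditioning on the multiset drawn. The worst-case hardness thus depends on how the order is aligned with the metric, and not on either of them alone.

In the second model $d\ge2$ is fixed, $X_v\in[0,1]^d$, and $c_{uv}=|X_u-X_v|$. Let $\mathrm{CH}(P)$ be the convex hull of the incidence vectors of the chains, and set

$$\Phi(P):=\max\Big\{\sum_{v\in V}\mu_v^{1/d}\ \Big|\ \mu\in \mathrm{CH}(P)\Big\},\qquad \gamma:=\frac{d-1}{2d}.\tag{2.2}$$

A single task has $\Phi=1$. Placing two orders in series adds their values. By Hölder's inequality, placing them side by side gives $(\Phi_1^p+\Phi_2^p)^{1/p}$, where $p=d/(d-1)$. In particular, $\Phi$ ranges from $n^{1-1/d}$ for unrelated tasks to $n$ for a chain. The same composition rules occur in scheduling with power-law speedup [16], and (2.2) is a power analogue of the poset entropy of [14].

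**THEOREM 2.3.** *Let $P$ be any precedence digraph, of width $w$.*

(a) *For every placement in $[0,1]^d$, a feasible path of length at most $C\Phi(P)$ can be found in polynomial time.*

(b) *Let the $X_v$ be independent, each with a density on $[0,1]^d$ bounded by $\varphi$. With probability at least $1-e^{-\Phi(P)/2}$,*
$$\lambda^*+2\sqrt d\ \ge\ \frac{\Phi(P)}{C\varphi^{1/d}(\log 2w)^{\gamma}}.$$

For independent uniform points $\mathbb E\lambda^*$ is bounded away from zero, so the theorem gives

$$\frac{\Phi(P)}{C(\log 2w)^\gamma}\ \le\ \mathbb E\lambda^*\ \le\ C\,\Phi(P).\tag{2.4}$$

In the plane the two sides differ by a factor $O((\log n)^{1/4})$. Unrelated tasks attain the upper end [3]. The logarithm at the lower end is also necessary.

**THEOREM 2.5.** *There are disjoint unions of chains, of arbitrarily large width $w$, for which independent uniform points give*
$$\mathbb E\lambda^*\le C\,\Phi(P)\,(\log\log w)^2/(\log w)^\gamma.$$

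## 3. Preprocessing of the sites

In this section and the next we prove Theorem 2.1, and we may assume that $n$ is large. The optimal path will show that *most* of a random set of sites can be toured cheaply, whereas the algorithm must visit *all* sites. We first find half of the sites for which these two costs are comparable. This step does not involve $P$.

Let $Y$ be the size of the intersection of a fixed set with a uniformly random set of given size. Comparison with sampling with replacement [10] gives $\mathbb Ee^{\pm Y}\le\exp((e^{\pm1}-1)\mathbb EY)$. Hence

$$\Pr(Y\le \tfrac12\mathbb EY-t)\le e^{-t},\qquad \Pr(Y\ge2\mathbb EY+t)\le e^{-t}.\tag{3.1}$$

Put $D(x,y)=c(x,y)+c(y,x)$, and choose a root $o\in M$ that minimizes $\sum_xD(o,x)$. For $S\subseteq M$, let $\mathrm{path}(S)$ be the least cost of a path through $S$, and $\mathrm{tour}(S)$ the least cost of a closed walk through $S\cup\{o\}$. Both ignore precedences and are monotone in $S$. Set $\eta=1/(16\ell)$ and

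$$\mathrm{tour}_\eta(S):=\min\{\mathrm{tour}(S')\mid S'\subseteq S,\ |S\setminus S'|\le\eta|S|\}.\tag{3.2}$$

For $G\subseteq M$ and $s\le|G|$, let $a_G(s)$ be a median of $\mathrm{tour}_\eta(S)$ over the uniformly random $s$-subsets $S$ of $G$.

**LEMMA 3.3.** *Given $S$, one can find in polynomial time*

(a) *a closed walk through $o$ and $S$ of cost at most $C\,\mathrm{tour}(S)$;*

(b) *a closed walk through $o$ and all but at most $2\eta|S|$ sites of $S$, of cost at most $C\,\mathrm{tour}_\eta(S)$.*

*Proof.* Svensson, Tarnawski, and Végh [19] give a polynomial time algorithm for the asymmetric traveling salesman problem whose tour costs at most a constant times the Held–Karp value. This value is the least cost of a circulation that sends at least one unit into every nonempty proper subset of the nodes. Part (a) follows.

For (b) we use standard threshold rounding. Minimize the cost of a circulation $x\ge0$ on $S\cup\{o\}$ subject to
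$$x(\delta^-(W))\ge z_v\quad(v\in W\subseteq S\setminus\{o\}),\qquad 0\le z\le1,\qquad \sum_{v\in S}(1-z_v)\le\eta|S|,$$
where $\delta^-(W)$ is the set of arcs entering $W$. The value is at most $\mathrm{tour}_\eta(S)$. The set $S'=\{v\mid z_v\ge1/2\}$ misses at most $2\eta|S|$ sites, and $2x$ supports a unit flow from $o$ to each site of $S'$.

In an Eulerian digraph, any node can be split off completely while preserving the local arc connectivities among the other nodes [9], [11]. By the triangle inequality this adds no cost. So the Held–Karp value of $S'\cup\{o\}$ is at most $2\,\mathrm{tour}_\eta(S)$, and [19] applies. □

Let $K$ be the least power of two with $K\ge64\ell^2$. A *lens* in $G$ is a set
$$\Lambda(a,b,r)=\{x\in G\mid c(a,x)+c(x,b)\le r\},\qquad a,b\in M,\ r\in\mathbb R.$$
There are at most $n^2(n+1)\le n^4$ different lenses, including the empty one.

**(3.4) Selection of Sites.**

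**Input.** A nonempty set $G\subseteq M$.

**Output.** A set $H\subseteq G$ with $|H|\ge|G|/2$.

For each power of two $s$ with $K\le s\le|G|$, put $q=s/K$ and do the following.

1. Apply Lemma 3.3(b) to $4\ell$ independent random $s$-subsets of $G$. Keep the cheapest walk and its sample $S$.
2. Cut the walk into $q$ consecutive pieces. Allot each visited site of $S$ to a piece containing it, with at most $K$ sites per piece. If piece $i$ runs from $a_{i-1}$ to $a_i$ at cost $L_i$, put $\Lambda_i=\Lambda(a_{i-1},a_i,L_i)$.
3. By bipartite matching, assign as many sites of $G$ as possible to indices $i$ whose lens contains them, with at most $\lceil2|G|/q\rceil$ sites per index.

Return the set $H$ of sites that were assigned for every $s$. If it is smaller than $|G|/2$, return $G$ instead.

**LEMMA 3.5.** *With probability at least $1-n^{-2}$, the output $H$ has the following property. For every power of two $s$ with $K\le s\le|G|$ and every $b\le|H|$, a uniformly random $b$-subset $U$ of $H$ satisfies*
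$$\mathrm{tour}(U)\le C(\ell+Kb/s)\,a_G(s)$$
*with probability at least $1-n^{-4}$.*

*Proof.* The argument is of the sample compression type. Fix $s$. Except with probability $2^{-4\ell}\le n^{-4}$, the walk kept has cost $L\le Ca_G(s)$.

At most $n^{4q}$ sets $E\subseteq G$ are complements of a union of at most $q$ lenses. By (3.1), except with probability $4\ell n^{-4}$, all samples satisfy
$$|S\cap E|\ge\frac{s|E|}{2|G|}-8q\ell\quad\text{for all these }E.\tag{3.6}$$
There are at most $\ell$ values of $s$. With probability at least $1-n^{-2}$ both conclusions hold for all of them, and we assume this.

For $I\subseteq\{1,\dots,q\}$, let $E_I$ be the set of sites of $G$ that lie in no $\Lambda_i$ with $i\notin I$. A site allotted to piece $i$ lies in $\Lambda_i$. Therefore $|S\cap E_I|\le2\eta s+K|I|$, and (3.6) yields
$$|E_I|-\frac{2|G|}{q}|I|\ \le\ \Big(4\eta+\frac{16\ell}{K}\Big)|G|\ \le\ \frac{|G|}{2\ell}.$$
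By the deficiency form of Hall's theorem, step 3 leaves at most $|G|/(2\ell)$ sites unassigned. So at least half of $G$ is assigned for every $s$.

The expected number of sites of $U$ assigned to one index is at most $b(3|G|/q)/|H|\le6Kb/s$. By (3.1), with probability at least $1-n^{-4}$ no index has more than $12Kb/s+5\ell$ of them. One round through $a_0,\dots,a_q$ can collect one site for every index at total cost at most $L$. Repeating the round proves the claim. □

## 4. The algorithm for general costs

We split a set $Q$ of tasks into *groups* as follows. Let $h$ run through the powers of two not exceeding $n$, in decreasing order. For each $h$, remove chains of exactly $h$ tasks from $Q$ as long as there is one, using a fixed rule that depends only on $Q$ and $P$. The group $Q_h$ is the union of the $w_h$ chains removed at this stage. Its height is less than $2h$.

**(4.1) Sequencing Algorithm.**

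**Input.** An instance $(P,M,c,X)$.

**Output.** A feasible Hamiltonian path.

1. Number the sites at random, so that no choice in step 2, including that of $o$, depends on $X$.
2. Put $G_1=M$. While $G_k\neq\emptyset$, apply (3.4) to $G_k$ to obtain $H_k$, and put $G_{k+1}=G_k\setminus H_k$.
3. For each $k$, split $X^{-1}(G_k)$ into groups $Q_h$. The *stream* $V_{kh}$ is $Q_h\cap X^{-1}(H_k)$. Give each of its tasks the duration $1/h$.
4. Let $\sigma_v$ be the largest total duration of a chain of strict predecessors of $v$. The *date* of $v\in V_{kh}$ is the multiple of $1/h$ in $[\sigma_v,\sigma_v+1/h)$. A *batch* consists of the tasks of one stream with one date.
5. Serve the batches in order of date, each by Lemma 3.3(a), and shortcut the resulting walk.

If $u\prec v$, then $\sigma_v$ is at least $\sigma_u$ plus the duration of $u$. So $u$ has a strictly smaller date, and the path is feasible.

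There are at most $\ell^2$ streams, and each contributes less than 2 to the duration of any chain. Hence

$$V_{kh}\text{ has at most }2\ell^2h\text{ batches.}\tag{4.2}$$

The analysis needs two lower bounds on $\lambda^*$. The first pays for the returns to the root. Let $r_G$ be the average of $D(o,x)$ over $x\in G$, and let $h_G$ be the height of $X^{-1}(G)$.

**LEMMA 4.3.** *For a fixed nonempty $G\subseteq M$, with probability $1-O(\ell^{-2})$ we have $h_Gr_G\le C(\lambda^*+\ell^2c_{\max})$.*

*Proof.* By the choice of $o$, every site $x$ satisfies
$$nD(o,x)\le\sum_z\big(D(o,z)+D(z,x)\big)\le2\sum_zD(x,z).$$
By averaging, there is a set $Z$ of $|G|$ sites with $\sum_{x\in G,z\in Z}D(x,z)\ge|G|^2r_G/2$. Let $F=G\cup Z$ and $f=|F|\le2|G|$. Then $\sum_{x,z\in F}c(x,z)\ge f^2r_G/16$.

Condition on the set $X^{-1}(F)$, and fix a longest chain $v_1\prec\dots\prec v_h$ in it. Then $h\ge h_G$. The case $h<4$ is trivial, so let $f\ge h\ge4$. The sum
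$$Y=\sum_{i\le h/2}c(X_{v_{2i-1}},X_{v_{2i}})$$
is at most $\lambda^*$, and $\mathbb EY\ge hr_G/64$.

Two different terms of $Y$ involve four distinct uniformly random sites of $F$. Thus
$$\mathbb EY^2\le c_{\max}\mathbb EY+\frac{f(f-1)}{(f-2)(f-3)}(\mathbb EY)^2.$$
Since $\mathbb EY\le fc_{\max}$, we get $\operatorname{Var}Y\le Cc_{\max}\mathbb EY$. If $\mathbb EY\le\ell^2c_{\max}$, the claim is immediate. Otherwise Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with probability $1-O(\ell^{-2})$. □

The second bound is the main step. A few long chains can be cut into consecutive blocks in too few ways for the optimal path to find unusually cheap blocks. Put $B=\lambda^*+c_{\max}$ and $K'=2^{22}\ell^3$.

**LEMMA 4.4.** *Fix a nonempty $G\subseteq M$ and split $X^{-1}(G)$ into groups. With probability $1-O(\ell^{-2})$, every nonempty group $Q_h$ with $h\ge2K'$ satisfies*
$$h\,a_G(s)\le C\ell^3B,$$
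*where $s$ is the power of two with $K'w_h\le s<2K'w_h$.*

*Proof.* Condition on $X^{-1}(G)$ and fix $h$. Note that $K\le s\le|Q_h|$. Write $a=a_G(s)$. If $a\le32r_G/\eta$, the inequality holds on the event of Lemma 4.3, because $h\le h_G$.

Suppose that $a>32r_G/\eta$. Put $\rho=a/(\eta s)$ and
$$p(S)=\min_{S'\subseteq S}\big(\mathrm{path}(S')+\rho|S\setminus S'|\big).$$
Adding a site raises $p$ by an amount in $[0,\rho]$, so replacing a site changes it by at most $\rho$.

We claim that $\mathbb Ep(S)\ge a/8$ for a random $s$-subset $S$ of $G$. Call $x$ *far* if $D(o,x)>8r_G/\eta$. At most a fraction $\eta/8$ of $G$ is far. So with probability at least $1/4$, the set $S$ has at most $\eta s/2$ far sites and $\mathrm{tour}_\eta(S)\ge a$.

Consider $S'\subseteq S$ on this event. If $|S\setminus S'|>\eta s/2$, its penalty exceeds $a/2$. Otherwise, delete the far sites from $S'$ and close its path through $o$. This gives
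$$a\le\mathrm{path}(S')+16r_G/\eta\le\mathrm{path}(S')+a/2.$$
Hence $p(S)\ge a/2$ on the event, and the claim follows.

Let $m=\lfloor|Q_h|/s\rfloor\ge h/(4K')$. List $Q_h$ in the order of an optimal path, and cut the first $ms$ tasks into blocks $U_1,\dots,U_m$ of size $s$. Then
$$\sum_ip(X(U_i))\le\lambda^*.$$
The sequence of blocks is determined by the number of tasks that each block takes from each chain. There are at most $(n+1)^{w_hm}\le e^{\ell w_hm}$ possible sequences.

For a fixed sequence the sum has mean at least $ma/8$. Exchanging two sites changes it by at most $2\rho$. Revealing the sites of the $ms$ tasks one at a time therefore gives a martingale with differences at most $2\rho$. By Azuma's inequality, the sum is below $ma/16$ with probability at most
$$\exp\Big(-\frac{(ma/16)^2}{8ms\rho^2}\Big)=\exp\Big(-\frac{m\eta^2s}{2048}\Big)\le e^{-8\ell w_hm}.$$
Outside an event of probability $e^{-7\ell}$ we thus have $a\le16\lambda^*/m\le64K'\lambda^*/h$. A union bound over $h$ finishes the proof. □

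*Proof of Theorem* 2.1. The sets $G_k$ and $H_k$ are independent of $X$. With probability $1-O(1/\ell)$, the conclusions of Lemmas 3.5 and 4.4 hold for every $k$.

Once all sets $X^{-1}(H_k)$ are given, the groups and batches are determined, and each batch of $V_{kh}$ occupies a uniformly random subset of $H_k$ of its size. There are at most $n$ batches. So, at a further loss of probability $n^{-3}$, each batch with $h\ge2K'$ obeys the bound of Lemma 3.5 for the value $s$ of Lemma 4.4.

Consider a stream with $h\ge2K'$. It has at most $w_hh\le sh/K'$ tasks. By (4.2), its cost is at most
$$C(\ell^3h+Kh/K')\,a_{G_k}(s)\le C\ell^6B.$$
For a stream with $h<2K'$, each batch costs at most $C\,\mathrm{tour}(M)\le CB$, so the stream costs at most $C\ell^5B$. Summing over at most $\ell^2$ streams gives $C\ell^8B$. □

## 5. A heuristic for Euclidean costs

The heuristic extends the strip method of [8]. It crosses the cube repeatedly along parallel lines. A task that can wait for many crossings needs only a short detour.

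Write $k\ge0$ in base $2^{d-1}$, and regard its digits $e_0,e_1,\dots$, lowest first, as vectors in $\{0,1\}^{d-1}$. Put $z_k=\sum_i2^{-i-1}e_i$, as in van der Corput's sequence. *Pass $k$* is the segment $[0,1]\times\{z_k\}$. Among any $2^{(d-1)m}$ consecutive integers the lowest $m$ digits take all values. So one of the corresponding passes comes within $\sqrt d\,2^{-m}$ of any given point of the cube.

**LEMMA 5.1.** *In polynomial time one can find integers $m_v\in\{0,\dots,\ell\}$ with*
$$\max_{\Gamma\text{ a chain}}\ \sum_{v\in\Gamma}2^{(d-1)m_v}+\sum_{v\in V}2^{-m_v}\le C\Phi(P).\tag{5.2}$$

*Proof.* A maximizer $\mu$ in (2.2) is positive, since $x^{1/d}$ has infinite slope at zero. The first-order condition in the direction of a chain $\Gamma$ reads
$$\sum_{v\in\Gamma}\mu_v^{1/d-1}\le\Phi(P).$$
For $\Gamma=\{v\}$ it implies $\mu_v^{1/d}\ge1/n$. Hence the integers defined by $2^{-m_v}\le\mu_v^{1/d}<2^{1-m_v}$ lie in the required range and satisfy (5.2).

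To compute suitable integers, replace each $m_v$ by a probability distribution on $\{0,\dots,\ell\}$, and replace $2^{(d-1)m_v}$ and $2^{-m_v}$ by their means. With starting time variables to express the longest chain, minimizing the left side of (5.2) is a linear program of polynomial size. For each $v$, some value of $m_v$ makes both quantities at most twice their means. □

*Proof of Theorem* 2.3(a). Give task $v$ the duration $2^{(d-1)m_v}$, and let $\sigma_v$ be the largest duration of a chain of its strict predecessors. Traverse the passes in order. Serve $v$ by a detour from the nearest of the passes $\sigma_v,\dots,\sigma_v+2^{(d-1)m_v}-1$.

If $u\prec v$, then $u$ is served on an earlier pass. Each pass, with the move to the next one, costs at most $C$. The detour for $v$ costs at most $C2^{-m_v}$. Now apply (5.2). □

## 6. Lower bounds for Euclidean costs

Let $\mu\in\mathrm{CH}(P)$ be positive. Task $v$ has *class* $j$ if $2^{-j}\le\mu_v<2^{1-j}$, and we then put $\varepsilon_v=2^{-j/d}$. Let $J$ be the number of nonempty classes, and $\Psi=\sum_v\varepsilon_v$.

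**PROPOSITION 6.1.** *Under the assumptions of Theorem* 2.3(b), *with probability at least $1-e^{-\Psi}$,*
$$\lambda^*+2\sqrt d\ \ge\ \Psi/(C\varphi^{1/d}J^\gamma).$$

This implies Theorem 2.3(b). By Dilworth's theorem the constant vector $1/w$ lies in $\mathrm{CH}(P)$. Its average with a maximizer of (2.2) has $J\le C\log2w$ and $\Psi\ge\Phi(P)/2$.

To prove the proposition, number the tasks $1,\dots,n$ by increasing class, and consistently with $\prec$ within each class. Then $1\ge\varepsilon_1\ge\dots\ge\varepsilon_n$. For a parameter $\kappa>0$ put

$$\delta_i=\kappa\varepsilon_i,\qquad\rho_i=J\kappa\varepsilon_i,\qquad\tau_i=\kappa\varepsilon_i^{1-d}.\tag{6.2}$$

Close an optimal path through the origin. This gives a tour of length $T\le\lambda^*+2\sqrt d$. At unit speed it leaves the origin at time $0$, reaches task $i$ at time $t_i$, and returns at time $T$. Almost surely these times are distinct.

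We rebuild the tour by inserting the tasks in the order $1,\dots,n$. When $i$ is inserted, let $a_i$ and $b_i$ be the positions of its two neighbors. Define

$$\begin{aligned}
\Delta_i&=|a_i-X_i|+|X_i-b_i|-|a_i-b_i|,\\
r_i&=\min\{|X_i-a_i|,|X_i-b_i|\},\\
\theta_i&=\operatorname{dist}\big(t_i,\{0,T,t_1,\dots,t_{i-1}\}\big),\\
g_i&=t_i-\max\big(\{0\}\cup\{t_k\mid k<i,\ k\prec i\}\big).
\end{aligned}$$

Then $r_i\le\theta_i\le g_i$. The passage from $t$ to $g$ is a variant of Stanley's transfer map [17]. We first show that a short tour makes these quantities small on average.

**LEMMA 6.3.** *If $T\le\kappa\Psi$, then*
$$\sum_i\varepsilon_i\Big[\log\Big(1+\frac{\Delta_i}{\delta_i}\Big)+\log\Big(1+\frac{\theta_i}{\rho_i}\Big)+\log\Big(1+\frac{g_i}{\tau_i}\Big)\Big]\le C\Psi.$$

*Proof.* The insertion costs $\Delta_i$ add up to $T$. So the first terms contribute at most $T/\kappa\le\Psi$.

Any $k$ tasks with $\theta_i\ge\theta$ have times at least $\theta$ from each other and from $0$. Hence $k\theta\le T$. For a class with $N$ tasks and parameters $\varepsilon,\rho$, this gives
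$$\sum\log\Big(1+\frac{\theta_i}{\rho}\Big)\le\sum_{k=1}^N\Big[\log\frac Nk+\log\Big(1+\frac T{N\rho}\Big)\Big]\le N+\frac T\rho.$$
Multiply by $\varepsilon$ and sum over the $J$ classes. The second terms contribute at most $\Psi+T/\kappa\le2\Psi$.

For the third terms fix a chain $\Gamma$. For $i\in\Gamma$, let $I_i$ be the half-open interval that ends at $t_i$ and starts at the largest of $0$ and the times $t_k$ with $k\in\Gamma$, $k<i$, $k\prec i$. Then $|I_i|\ge g_i$. By the numbering, the interior of $I_i$ contains no time of a task of $\Gamma$ whose class is at most that of $i$.

Consequently, intervals of the same class are disjoint. If two intervals of different classes meet, the one of larger class is contained in the other. So among the intervals that contain a given time, taken by increasing class, the ratio $\tau_i/|I_i|$ grows by a factor of at least $\sqrt2$ at each step. The sum of $(\tau_i/|I_i|)^{1/2}$ over those with $|I_i|>\tau_i$ is therefore at most $C$. Integration over $[0,T]$ gives
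$$\sum_{i\in\Gamma,\ |I_i|>\tau_i}(\tau_i|I_i|)^{1/2}\le CT.$$
Since $\log(1+x)\le\sqrt x$, we obtain
$$\sum_{i\in\Gamma}\tau_i\log(1+g_i/\tau_i)\le CT+\sum_{i\in\Gamma}\tau_i.$$

Average this over a random chain whose incidence vector has mean $\mu$, and use $\kappa\varepsilon_i\le\mu_i\tau_i\le2\kappa\varepsilon_i$. The third terms contribute at most $CT/\kappa+2\Psi\le C\Psi$. □

Next we put weights on the possible visiting orders. Let $g_i'>0$ be independent with densities $\tau_i/(\tau_i+g)^2$, and define
$$t_i'=g_i'+\max\big(\{0\}\cup\{t_k'\mid k<i,\ k\prec i\}\big).$$
For a linear order $\pi$ of $\{1,\dots,N\}$, let $q_N(\pi)$ be the probability that $t_1',\dots,t_N'$ occur in the order $\pi$. These numbers do not depend on $X$.

**LEMMA 6.4.** *The order $\pi_N$ in which the tour visits $1,\dots,N$ satisfies*
$$q_N(\pi_N)\ge\prod_{i\le N}\frac{\theta_i}{8\tau_i}\Big(1+\frac{g_i}{\tau_i}\Big)^{-3}.$$

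*Proof.* Put $t_0=0$ and $\tau_0=\tau_1$. For $0\le k\le N$, let $e_k$ be the distance from $t_k$ to the next of $t_1,\dots,t_N,T$. Consider the box
$$t_k<t_k'<t_k+\min\{e_k,\tau_k\},\qquad1\le k\le N.$$
Each of its points has the order $\pi_N$ and satisfies $0<g_i'\le g_i+\tau_i$. So the density of $(t_1',\dots,t_N')$ on the box is at least $\prod_i(4\tau_i)^{-1}(1+g_i/\tau_i)^{-2}$.

To estimate the volume, let $W_N=\prod_{k=0}^N\min\{e_k,\tau_k\}$. Suppose that inserting $t_N$ splits the gap after $t_k$ into a first part $e$ and a second part $e'$. Then $\theta_N=\min\{e,e'\}$ and
$$\frac{W_N}{W_{N-1}}=\frac{\min\{e,\tau_k\}\min\{e',\tau_N\}}{\min\{e+e',\tau_k\}}.$$
If $e\ge\min\{e',\tau_k\}$, this is at least $\frac12\min\{e',\tau_N\}$. Otherwise it is at least $e/2$, because $\tau_N\ge\tau_k$. In both cases it is at least $\frac12\min\{\theta_N,\tau_N\}$.

The factor $k=0$ of $W_N$ is at most $W_0$. Hence the box has volume at least $\prod_i\frac12\min\{\theta_i,\tau_i\}$. Finally, $\theta_i\le g_i$ implies $\min\{\theta_i,\tau_i\}\ge\theta_i/(1+g_i/\tau_i)$. □

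The last lemma says that cheap insertions are unlikely.

**LEMMA 6.5.** *For $a,b\in\mathbb R^d$, put $r(x)=\min\{|x-a|,|x-b|\}$ and $\Delta(x)=|a-x|+|x-b|-|a-b|$. There is a constant $C_0=C_0(d)$ such that, for all $\rho,\delta>0$,*
$$\int_{\mathbb R^d}\frac1{r}\Big(1+\frac r\rho\Big)^{-d}\Big(1+\frac\Delta\delta\Big)^{-d}dx\le C_0(\rho\delta)^{(d-1)/2}.$$

*Proof.* Let $e$ be the unit vector from $a$ toward $b$, chosen arbitrarily if $a=b$. Then $\Delta(x)\ge|x-a|-\langle x-a,e\rangle$. The squared distance from $x$ to the line $a+\mathbb Re$ is thus at most $2|x-a|\Delta(x)$. The same holds at $b$. So the set $\{r\le\rho',\ \Delta\le\delta'\}$ lies in two cylinders of total volume at most $C\rho'(\rho'\delta')^{(d-1)/2}$.

It follows that the region $2^{k-1}\rho<r\le2^k\rho$, $2^l\le1+\Delta/\delta<2^{l+1}$ contributes at most
$$C(\rho\delta)^{(d-1)/2}\,2^{(k+l)(d-1)/2}(1+2^{k-1})^{-d}\,2^{-ld}.$$
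This is summable over $k\in\mathbb Z$ and $l\ge0$. □

*Proof of Proposition* 6.1. Any order $\pi$ of $\{1,\dots,N\}$ determines neighbors $a_i,b_i$ among $X_1,\dots,X_{i-1}$ and the origin. Take the integrand of Lemma 6.5 for these neighbors and for $\rho_i,\delta_i$. Let $\psi_i(\pi)$ be its value at $X_i$, divided by $C_0\varphi(\rho_i\delta_i)^{(d-1)/2}$.

The conditional mean of $\psi_i(\pi)$ given $X_1,\dots,X_{i-1}$ is at most 1. Also, $\psi_i(\pi)$ depends on $\pi$ only through its restriction to $\{1,\dots,i\}$, and $q_{N-1}$ is the marginal of $q_N$. Therefore
$$Z_N=\sum_\pi q_N(\pi)\prod_{i\le N}\psi_i(\pi)$$
is a nonnegative supermartingale with $Z_0=1$. With probability at least $1-e^{-\Psi}$, we have $Z_N\le e^\Psi$ for all $N$. Assume this.

Keep only the term $\pi_N$ of $Z_N$. Apply Lemma 6.4, the inequality $r_i\le\theta_i$, and the identity $\tau_i(\rho_i\delta_i)^{(d-1)/2}=\kappa^dJ^{(d-1)/2}$. We get $\sum_{i\le N}\xi_i\le\Psi$ for every $N$, where
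$$\xi_i=A-3\log\Big(1+\frac{g_i}{\tau_i}\Big)-d\log\Big(1+\frac{\theta_i}{\rho_i}\Big)-d\log\Big(1+\frac{\Delta_i}{\delta_i}\Big)$$
and $A=-\log(8C_0\varphi\kappa^dJ^{(d-1)/2})$.

The $\varepsilon_i$ are nonincreasing, so summation by parts gives $\sum_i\varepsilon_i\xi_i\le\varepsilon_1\Psi\le\Psi$. If $T\le\kappa\Psi$, Lemma 6.3 now implies $A\le C$. This is false for $\kappa=1/(C_1\varphi^{1/d}J^\gamma)$ when $C_1=C_1(d)$ is large enough. For that $\kappa$ we conclude that $T>\kappa\Psi$. □

## 7. Two families of instances

The first family proves Theorem 2.5. Bending a straight pass through a small angle $\beta$ lengthens it by a fraction of order $\beta^2$ only. This effect, which underlies Jones's traveling salesman theorem [13], lets one pass serve many scales cheaply.

*Proof of Theorem* 2.5. Let $J$ be large and $L=2^{2J(d-1)}$. For each *level* $j=J+1,\dots,2J$, take $w_j=2^{jd}$ disjoint chains with $L_j=L2^{-j(d-1)}$ tasks each. Then $\log w$ is of order $J$. The choice $\mu_v=1/(Jw_j)$ on level $j$ gives $\Phi(P)\ge J^{2\gamma}L$. Put
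$$\alpha=\lceil\ln J\rceil,\qquad k=\lceil\alpha^2J^\gamma\rceil.$$
It suffices to prove $\mathbb E\lambda^*\le CkL$.

We work on the cylinder $[0,1]\times(\mathbb R/\mathbb Z)^{d-1}$. Replacing each periodic coordinate by twice its distance to $\mathbb Z$ is a 2-Lipschitz map onto the cube that preserves the uniform distribution. We construct the passes and the random points together. Set
$$\delta_j=(\alpha/k)^{1/(d-1)}2^{-j},\qquad\nu_j=2w_j\delta_j^{d-1}=2^{j+1}\alpha/k\ge1.$$
The product $\beta=\nu_j\delta_j=2(\alpha/k)^{d/(d-1)}$ does not depend on $j$ and is at most $2/(\alpha\sqrt J)$.

*The passes.* There are $kL$ independent passes. Each is the graph, taken modulo 1, of a piecewise linear function $f:[0,1]\to\mathbb R^{d-1}$. Initially $f$ is a uniformly random constant, with knots at 0 and 1.

We treat the levels in increasing order. At level $j$, add knots according to a Poisson process of rate $\nu_j$. Displace the value at each new knot by an independent uniform vector in $[-\delta_j/2,\delta_j/2]^{d-1}$. Keep the old knots fixed and interpolate linearly. At every stage $f(x)$ is uniform modulo 1 for each $x$.

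After subdivision at the new knots, a segment $u$ becomes $u+e$ with $|e|\le C\delta_j$. We have
$$|u+e|\le|u|+\langle u,e\rangle/|u|+\min\{2|e|,|e|^2/|u|\}.$$
The linear terms cancel along each old segment. The increase in length can therefore be charged to the new knots at $C\delta_j\min\{1,\delta_j/\zeta\}$ each, where $\zeta$ is the horizontal distance to the nearest other knot.

The knots present have total rate at most $2\nu_j$. So a knot added at a uniform position has $\Pr(\zeta\le t)\le6\nu_jt$, and $\mathbb E\min\{1,\delta_j/\zeta\}\le C\beta\log(1/\beta)$. By Mecke's formula for Poisson processes, the expected increase per pass and level is at most $C\beta^2\log(1/\beta)\le C/J$. The final passes, joined in order, thus have expected length at most $CkL$.

*The points.* For level $j$, divide the passes into $L_j$ consecutive *windows* of $k2^{j(d-1)}$ passes each. The $i$th tasks of the $w_j$ chains will be served in the $i$th window, which ensures feasibility.

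Condition on all earlier levels and fix a window. Let $N(x,z)$ count its passes with $\|f(x)-z\|_\infty\le\delta_j/2$ before level $j$, distances being taken modulo 1. The displaced new knots of the window form a Poisson process of intensity $2w_jN$. Mark each of them independently with probability $1/N$, and add an independent Poisson process of intensity $2w_j$ on $\{N=0\}$. The marked and added points form a uniform Poisson process of intensity $2w_j$.

Place the tasks of the window at $w_j$ of these points, chosen in random order. If there are too few, use fresh uniform points for the rest. Different windows are conditionally independent, and the conditional law of the positions does not depend on earlier levels. So all task positions are independent and uniform.

*The detours.* Tasks at knots lie on the final passes. By Chebyshev's inequality, the expected number of fresh points is at most 2 per window. There are at most $L$ windows, so these points cost at most $CL$ in expectation.

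For a point $(x,z)$, let $Y$ be the least value of $\|f(x)-z\|_\infty$ in its window before level $j$. The passes are independent, so $\Pr(Y>t\delta_j/2)\le e^{-\alpha t}$ for $t\ge1$. From level $j$ on, each pass moves by at most $C\delta_j$. An added point can therefore be served at cost $C(Y+\delta_j)$, and it has $Y>\delta_j/2$. The expected cost of these detours on level $j$ is at most
$$CL_jw_j\delta_je^{-\alpha}\le CL/J.$$
Summing over the levels gives $\mathbb E\lambda^*\le CkL$. □

The second family concerns the bounds of [2]. Let $\lambda_{LP}$ be the minimum of $\sum c_{uv}x_{uv}$ under three conditions.

(i) The vector $x$ is a convex combination of Hamiltonian paths, each of whose arcs occurs in some feasible path.

(ii) We have $x\le y$ for some convex combination $y$ of incidence vectors of linear orders extending $P$.

(iii) The precedence forcing constraints hold. That is, for $i\prec j$ and $\emptyset\ne W\subseteq V\setminus\{i,j\}$,
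$$\sum_{v\in W}x_{jv}+\sum_{u,v\in W}x_{uv}+\sum_{v\in W}x_{vi}\le|W|.$$

This bound is at least as strong as the linear relaxations of both new models of [2].

**PROPOSITION 7.1.** *Let $P$ consist of $w\ge3$ disjoint chains with $w^{d-1}$ tasks each, placed independently and uniformly in $[0,1]^d$. Then the heuristic of § 5 has length at most $C\,\mathbb E\lambda^*$, whereas*
$$\mathbb E\lambda_{LP}\le Cn^{-(d-1)/d^2}\,\mathbb E\lambda^*.$$

*Proof.* Here $n=w^d$ and $\Phi(P)=w^{d-1/d}$. The constant vector $\mu=1/w$ has a single class. Proposition 6.1 therefore gives $\mathbb E\lambda^*\ge\Phi(P)/C$, which proves the first claim. It remains to show that $\mathbb E\lambda_{LP}\le Cw^{d-1}$.

From the unlabeled point set, choose a Hamiltonian cycle of length at most $Cn^{1-1/d}=Cw^{d-1}$. Call an edge *bad* if its ends lie in one chain. The expected number of bad edges is at most $n/w=w^{d-1}$.

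Given a bad edge, some edge of the cycle has no end in its chain, since $2n/w<n$. A 2-exchange of these two edges creates no bad edge and costs at most $2\sqrt d$. Repeating this, we obtain a cycle without bad edges, of expected length at most $Cw^{d-1}$.

Orient this cycle at random and delete a random arc. The mean incidence vector $x$ satisfies (i). It is symmetric, at most $1/2$, and supported on incomparable pairs. Running the chains one after another in random order gives a vector $y$ equal to $1/2$ on all incomparable pairs, so (ii) holds. By symmetry of $x$, the left side of (iii) is at most the total outdegree of $W$, and hence at most $|W|$. □

## 8. Conclusions

Under the triangle inequality, placing the tasks at random makes the SOP approximable within a polylogarithmic factor for every precedence digraph, apart from the additive term $c_{\max}$ for open asymmetric paths. For uniform Euclidean points, $\Phi(P)$ gives the expected optimum up to a power of $\log 2w$ whose exponent is sharp. On the planar instances of Proposition 7.1 a simple heuristic is within a constant factor of the expected optimum, while the linear programming bound falls short by a factor of order at least $n^{1/4}$.

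Several questions remain. We have not optimized the exponent 8 or the constants in Theorem 2.1, and we have not removed the term $c_{\max}$. We do not determine where a given order lies within the range (2.4). Finally, our lower bounds are probabilistic and supply no certificate for an individual instance. An efficiently computable bound of comparable strength would be of direct use in a cutting plane algorithm.
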